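\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\dR{\mathbb{R}}
\def\kcd{\kappa_{\mathrm{CD}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\title{One Slow Pass Suffices: A Short Proof of the Worst-case Lower Bounds
for Two Symmetrized Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric Gauss-Seidel (sGS) and Gaussian back substitution (GBS) are two ways
to symmetrize cyclic coordinate descent. Xiao, Xiao and Sun proved, by two
separate spectral arguments, that both can be slower than randomized coordinate
descent by a factor of order $n^2$. We give one elementary proof of both lower
bounds, on the same matrix and with better constants. A substitution shows that
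GBS is sGS without its last update. The Cauchy-Schwarz inequality shows that no
pass of sGS contracts the error more than the first. A scalar recursion shows
that the first pass is slow when the entries of the initial error form a
suitable arithmetic progression. The proof uses no eigenvalue of an update
matrix, no limit and no earlier lower bound.
\end{abstract}

\section{Introduction}

Coordinate descent (CD) minimizes a function of $n$ variables one variable at a
time. Its speed can depend strongly on the order in which the variables are
visited.

\subsection{Background of Update Orders}

The convergence rate of randomized CD (R-CD) is well understood \cite{LL,Nes}.
Sun and Ye \cite{SY} showed that cyclic CD (C-CD) can be slower by a factor of
order $n^2$. Their example is the matrix with unit diagonal and constant
off-diagonal entries, which was also identified by Wright (see \cite{LW}).

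Two symmetrized orders are used to make multi-block ADMM converge: sGS
\cite{LST,XXY} and GBS \cite{HTY}. Sun and Ye remarked that the first is also
slow on their example. Xiao, Xiao and Sun \cite[Theorems 3.1 and 3.2]{XXS}
established the $n^2$ gap for both of the corresponding methods, sGS-CD and
GBS-CD. These two theorems are the subject of this paper.

\subsection{Motivation}

The two theorems have nearly the same statement but very different proofs. The
bound for sGS-CD is deduced from the main theorem of \cite{SY}. That theorem
requires locating the complex eigenvalues of a nonsymmetric update matrix in a
limit, and then passing from eigenvalues to objective values. The bound for
GBS-CD uses an eigenvalue comparison of block triangular matrices, an explicit
inverse, the norm of the matrix $[\min(i,j)]$, and a difference of three matrix
norms whose sign must be controlled. We know of no simpler proof in the
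literature. Can both theorems be obtained just by following the coordinate
updates?

\subsection{Main Contributions}

We show that they can. The proof has three steps.
\begin{itemize}
\item GBS-CD is never ahead of sGS-CD, so one lower bound serves both
(Proposition \ref{prop:gbs}).
\item If the first pass of sGS-CD is slow, then every pass is slow
(Proposition \ref{prop:first}).
\item For an explicit initial error, the steps of the first pass satisfy
$d_{i+1}=(1-c)(1+d_i)$, where $c$ is the off-diagonal entry. Hence they stay
small (Lemma \ref{lem:ramp}).
\end{itemize}
The first two steps rest on classical facts, which are credited in Remark
\ref{rmk:credit}. Our contribution is to use them to reduce both theorems to a
single pass, and to settle that pass by the third step.

\subsection{Notation and Outline}

\textbf{Notation}. Throughout, $n\ge2$, the vectors $e_1,\dots,e_n$ are the
standard basis, and $e=e_1+\dots+e_n$. The matrix $A$ is symmetric positive
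semidefinite with unit diagonal, and $\Gamma$ is its lower triangular part,
diagonal included. We write $\langle u,v\rangle_A=u^TAv$ and $\|u\|_A^2=u^TAu$.
As in \cite{XXS}, $\lambda_{\max}$ and $\lambda_{\min}$ are the largest and the
smallest nonzero eigenvalue of $A$, and $\kappa=\lambda_{\max}/\lambda_{\min}$.
The average eigenvalue is $1$, so the parameter that governs R-CD is
$\kcd=1/\lambda_{\min}$.

\textbf{Outline}. Section \ref{sec:alg} defines the methods and Section
\ref{sec:results} states the results. Sections \ref{sec:reduction} and
\ref{sec:proof} contain the whole proof. The appendices are not needed for it:
they give a second proof with a singular matrix, and the standard upper bounds
that we use for comparison.

\section{Two Coordinate Descent Methods}\label{sec:alg}

The problem is to minimize
\[
f(x)=x^TAx-2b^Tx,\qquad b=Ax^*.
\]
With $f^*=f(x^*)$ and the error $y=x-x^*$, we have $f(x)-f^*=\|y\|_A^2$. To
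\emph{update} coordinate $i$ is to minimize $f$ over $x_i$, that is, to set
$x_i\leftarrow b_i-\sum_{j\ne i}A_{ij}x_j$. This replaces $y$ by $P_iy$, where
\begin{equation}\label{eq:step}
P_iy=y-(Ay)_i\,e_i,\qquad \|P_iy\|_A^2=\|y\|_A^2-(Ay)_i^2 .
\end{equation}
Since $(Ay)_i=\langle y,e_i\rangle_A$ and $\|e_i\|_A=1$, the map $P_i$ is an
orthogonal projection for $\langle\cdot,\cdot\rangle_A$: it is self-adjoint and
$P_i^2=P_i$.

\subsection{Symmetric Gauss-Seidel Order}

An epoch of sGS-CD updates the coordinates $1,\dots,n-1,n,n-1,\dots,1$. As
$P_n^2=P_n$, it acts on the error as a \emph{forward pass} $T=P_n\cdots P_1$
followed by a \emph{backward pass} $T^*=P_1\cdots P_n$. The two passes are
adjoint for $\langle\cdot,\cdot\rangle_A$.

\subsection{Gaussian Back Substitution Order}

An epoch of GBS-CD first makes a forward pass from $x$ to $\tilde x$:
\begin{equation}\label{eq:predict}
\tilde x_i=b_i-\sum_{j<i}A_{ij}\tilde x_j-\sum_{j>i}A_{ij}x_j,
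\qquad i=1,\dots,n.
\end{equation}
It then returns $x^+=x+B(\tilde x-x)$, where
$B=\operatorname{diag}(1,[\Gamma^{-T}]_{2:n})$ and the subscript deletes the
first row and column. Since $\Gamma^T$ is triangular, $[\Gamma^{-T}]_{2:n}$ is
the inverse of $[\Gamma^T]_{2:n}$. In coordinates, therefore,
$x_1^+=\tilde x_1$ and
\begin{equation}\label{eq:correct}
x_i^+=\tilde x_i-\sum_{j>i}A_{ij}(x_j^+-x_j),\qquad i=n,\dots,2.
\end{equation}

\section{Main Results: Lower Bounds}\label{sec:results}

For $c\in(0,1)$, let $A_c=(1-c)I+c\,ee^T$ be the matrix used in
\cite{SY,LW,XXS}. Its eigenvalues are $1-c$ and $1-c+cn$, so
\[
\kappa=\frac{1-c+cn}{1-c},\qquad \kcd=\frac1{1-c}.
\]
Table \ref{tab:epochs} summarizes the bounds for this matrix. Both symmetrized
methods lose a factor of order $n^2$ to R-CD, and a factor of order $n$ to
gradient descent (GD).

\begin{table}[htbp]
\centering
\caption{Worst-case number of epochs on $A_c$ as $c\to1$, without the factor
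$\log(1/\epsilon)$. Constants are rounded.}\label{tab:epochs}
\renewcommand\arraystretch{1.2}
\begin{tabular}{|l|c|}
\hline
sGS-CD, lower bound of \cite{XXS} & $n^2\kcd/79$\\
GBS-CD, lower bound of \cite{XXS} & $n^2\kcd/28$\\
Both methods, lower bound (Theorem \ref{thm:main}) & $n^2\kcd/24$\\
\hline
Both methods, upper bound (Appendix \ref{app:upper}) & $n^2\kcd/2$\\
GD, upper bound (Appendix \ref{app:upper}) & $n\kcd/2$\\
R-CD, upper bound (Appendix \ref{app:upper}) & $\kcd$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}[Lower bound of sGS-CD and GBS-CD]\label{thm:main}
Let $A=A_c$, and suppose that
\[
\gamma:=\frac{12(1-c)}{c^2\,n(n+1)}<1 .
\]
For every $x^0\in\dR^n$ there is $b\in\dR^n$ such that $f(x^0)>f^*$ and the
point $x^k$ reached after $k$ epochs of either method satisfies
\[
f(x^k)-f^*\ge(1-\gamma)^{2k}\,(f(x^0)-f^*)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The theorems of Xiao, Xiao and Sun follow by comparing constants. Put
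$C=3\pi^2/(12-\pi^2)=13.89\ldots$

\begin{corollary}[Theorems 3.1 and 3.2 of \cite{XXS}]\label{cor:xxs}
Let $x^0\in\dR^n$, $\delta\in[0,1]$, and $A=A_c$ with $12/13\le c<1$. There is
$b$ such that $f(x^0)>f^*$ and, for all $k\ge0$,
\begin{align}
\text{sGS-CD:}\quad \frac{f(x^k)-f^*}{f(x^0)-f^*}
&\ge(1-\delta)\Big(1-\frac{4\pi^2}{n\kappa}\Big)^{2k+2},\label{eq:sgs}\\
\text{GBS-CD:}\quad \frac{f(x^k)-f^*}{f(x^0)-f^*}
&\ge(1-\delta)\Big(1-\frac{C}{cn\kappa}\Big)^{2k+2}.\label{eq:gbs}
\end{align}
The statement for GBS-CD also holds for every $c\in(0,1)$ when $n\ge7/c$.
\end{corollary}

To obtain the third row of the table, use $-\log(1-\gamma)\le\gamma/(1-\gamma)$.
Relative error $\epsilon$ then requires at least
$\frac{1-\gamma}{2\gamma}\log(1/\epsilon)$ epochs, and
$\frac1{2\gamma}=c^2n(n+1)\kcd/24$.

\section{Reduction to One Pass}\label{sec:reduction}

The following two propositions hold for every $A$ as in Section \ref{sec:alg}.

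\begin{proposition}[GBS-CD is never ahead]\label{prop:gbs}
From the same initial point and after the same number of epochs, the objective
value of GBS-CD is at least that of sGS-CD.
\end{proposition}

\begin{proposition}[The first pass is the fastest]\label{prop:first}
Let $y=x^0-x^*$. If $\|Ty\|_A^2\ge q\|y\|_A^2>0$, then sGS-CD satisfies
$f(x^k)-f^*\ge q^{2k}(f(x^0)-f^*)$ for all $k\ge0$.
\end{proposition}

\subsection{Proof of the Propositions}

\begin{proof}[Proof of Proposition \ref{prop:gbs}]
Substituting \eqref{eq:predict} into \eqref{eq:correct} gives
\[
x_i^+=b_i-\sum_{j<i}A_{ij}\tilde x_j-\sum_{j>i}A_{ij}x_j^+,\qquad i=n,\dots,2.
\]
These are the updates of the backward pass, except the last one, which is on
coordinate $1$. The next epoch begins by updating coordinate $1$ anyway, and
$P_1^2=P_1$. So for $k\ge1$, the $k$-th iterate of sGS-CD arises from that of
GBS-CD by one update of coordinate $1$. An update does not increase $f$.
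\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:first}]
Let $y^m$ be the error after $m$ passes, so that $y^{2k}=x^k-x^*$. For $m\ge1$
we have $y^m=Sy^{m-1}$ and $y^{m+1}=S^*y^m$, where $S$ is $T$ or $T^*$. By
Cauchy-Schwarz,
\[
\|y^m\|_A^2=\langle Sy^{m-1},y^m\rangle_A=\langle y^{m-1},y^{m+1}\rangle_A
\le\|y^{m-1}\|_A\,\|y^{m+1}\|_A .
\]
By induction all these norms are positive, and the ratios
$\|y^{m+1}\|_A^2/\|y^m\|_A^2$ are nondecreasing. The first ratio is at least
$q$, so the product of the first $2k$ is at least $q^{2k}$.
\end{proof}

\begin{rmk}[Origin of the ingredients]\label{rmk:credit}
Writing a symmetric sweep as $T^*T$ is standard for subspace correction methods
\cite{XZ}, and is also done in \cite{XXS}. The Cauchy-Schwarz step is the
classical proof that successive norm ratios in the power method (Schwarz
quotients) are monotone. The sum of \eqref{eq:step} over a pass, used below, is
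the usual energy identity for Gauss-Seidel and Kaczmarz iterations
\cite{OZ,YD}. Proposition \ref{prop:gbs} can also be read off from the
classical factorization of the sGS preconditioner \cite{LST,XXY}. It is not
used in \cite{XXS}, and its proof explains why the experiments there report
identical epoch counts for the two CD methods.
\end{rmk}

\section{Proof of the Lower Bounds}\label{sec:proof}

\subsection{Worst-case initial error}

For $A_c$ with $c$ near $1$, an update shifts all entries of the gradient by
nearly the same amount. If neighboring entries are close, then setting one of
them to zero nearly does the same to the next, and the next update has little
to gain. This suggests an error whose entries vary slowly.

\begin{lemma}[One slow pass]\label{lem:ramp}
For $A=A_c$ there is $y\ne0$ with $\|Ty\|_A^2\ge(1-\gamma)\|y\|_A^2$.
\end{lemma}

\begin{proof}
Let $y_i=i-t$, where $t$ is chosen so that $(Ay)_1=0$. This is possible because
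$(Ae)_1>0$. Since $(Ay)_i=(1-c)y_i+c\,e^Ty$, we get $(Ay)_i=(1-c)(i-1)$.

Let $d_i$ be the amount that the forward pass subtracts from coordinate $i$. By
\eqref{eq:step},
\[
d_i=(1-c)(i-1)-c\,(d_1+\dots+d_{i-1}).
\]
Subtracting consecutive equations gives
\[
d_1=0,\qquad d_{i+1}=(1-c)(1+d_i).
\]
The map $d\mapsto(1-c)(1+d)$ is increasing and fixes $(1-c)/c$, so
$0\le d_i\le(1-c)/c$ for all $i$. By \eqref{eq:step} again,
\begin{equation}\label{eq:gain}
\|y\|_A^2-\|Ty\|_A^2=\sum_{i=2}^n d_i^2\le(n-1)\frac{(1-c)^2}{c^2}.
\end{equation}
On the other hand, $\sum_i(i-t)^2$ is smallest at $t=(n+1)/2$, so
\begin{equation}\label{eq:energy}
\|y\|_A^2\ge(1-c)\sum_{i=1}^n(i-t)^2\ge(1-c)\,\frac{(n-1)n(n+1)}{12}.
\end{equation}
The right side of \eqref{eq:gain} is exactly $\gamma$ times that of
\eqref{eq:energy}.
\end{proof}

\subsection{Proof of the lower bound of sGS-CD and GBS-CD}

\begin{proof}[Proof of Theorem \ref{thm:main}]
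Take $y$ from Lemma \ref{lem:ramp} and set $b=A(x^0-y)$, so that $x^0-x^*=y$.
Proposition \ref{prop:first} with $q=1-\gamma$ gives the bound for sGS-CD.
Proposition \ref{prop:gbs} transfers it to GBS-CD.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:xxs}]
If $\gamma\le\beta<1$, then $(1-\gamma)^{2k}\ge(1-\delta)(1-\beta)^{2k+2}$. So
we only need to check that the two stated rates lie in $[\gamma,1)$. Write
\[
\gamma=\frac{12}{cn\kappa}\cdot\frac{1-c+cn}{c+cn}.
\]
If $c\ge12/13$, then the last factor is at most $1$ and
$n\kappa\ge n(1+12n)\ge50$. Hence
\[
\gamma\le\frac{C}{cn\kappa}\le\frac{4\pi^2}{n\kappa}<1,
\]
which proves \eqref{eq:sgs} and \eqref{eq:gbs}. If instead $cn\ge7$, then the
last factor is at most $8/7$ and $cn\kappa\ge cn(1+cn)\ge56$. Since
$96/7<C<56$, this proves \eqref{eq:gbs}.
\end{proof}

\section{Discussions and Conclusions}

\subsection{Discussions of the order and the initial point}

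Relabeling the coordinates before the run does not help either method. The
matrix $A_c$ is invariant under permutations, so we can relabel $y$ in the same
way.

As in the statements of \cite{XXS}, the function is chosen after $x^0$. This is
unavoidable, since the error $e_1$ is removed by the first update. For a fixed
$b$, however, the same rate holds from almost every $x^0$, up to a constant
factor. Indeed, Lemma \ref{lem:ramp} shows that the self-adjoint map $T^*T$ has
an eigenvector $v$, with $\|v\|_A=1$, whose eigenvalue is at least $1-\gamma$.
So when $\gamma<1$, both methods satisfy
$f(x^k)-f^*\ge(1-\gamma)^{2k}\langle x^0-x^*,v\rangle_A^2$.

\subsection{Conclusions}

Both lower bounds of \cite{XXS} follow from one forward pass on an arithmetic
progression. The calculation also shows where the factor $n^2$ comes from. At
that error, a randomly chosen coordinate would move by about $n(1-c)/2$ on
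average, whereas a coordinate visited just after its neighbor moves by at most
$(1-c)/c$. The gain of an update is the square of its length.

\appendix

\section{An Alternative Proof in the Plane}\label{app:plane}

The setting of \cite{XXS} admits singular matrices, and its theorems ask only
for some quadratic function. If we give up positive definiteness and
permutation invariance, there is an example whose objective values can be
written down exactly. It is a fan of lines in the plane. Such fans are familiar
slow examples for projection methods. Oswald and Zhou \cite{OZ} use one with
$\kappa=1$, and Evron et al.\ \cite{EMWSS} traverse a narrow one back and forth
to bound forgetting in continual learning from below. We only observe that a
narrow fan has the right condition number for the present problem.

\begin{proposition}
Let $A_{ij}=\cos((i-j)\theta)$, where $\theta>0$ is small enough in terms of
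$n$. For every $x^0$ there is $b$ in the range of $A$ such that $f(x^0)>f^*$
and both methods satisfy
\[
\frac{f(x^k)-f^*}{f(x^0)-f^*}\ge(\cos\theta)^{4(n-1)k}
\ge\Big(1-\frac{12}{n\kappa}\Big)^{2k}\qquad\text{for all }k\ge0.
\]
For sGS-CD the first inequality is an equality.
\end{proposition}

\begin{proof}
Let $\phi_i=(i-\frac{n+1}2)\theta$, $a_i=(\cos\phi_i,\sin\phi_i)^T$ and
$U=[a_1,\dots,a_n]$, so that $A=U^TU$. With $r=U(x-x^*)\in\dR^2$ we have
$f(x)-f^*=\|r\|^2$. By \eqref{eq:step}, updating coordinate $i$ projects $r$
onto the line $a_i^\perp$. Since $U$ has rank $2$, we can choose $x^*$ so that
the initial $r$ is a nonzero point of $a_1^\perp$. Each epoch of sGS-CD then
projects $r$ from a line to a neighboring line $2(n-1)$ times, and each time
$\|r\|$ is multiplied by $\cos\theta$. This gives the equality for sGS-CD, and
Proposition \ref{prop:gbs} gives the first inequality for GBS-CD.

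By symmetry, $UU^T=\operatorname{diag}(\sum_i\cos^2\phi_i,\sum_i\sin^2\phi_i)$,
and these two entries are the nonzero eigenvalues of $A$. Hence
$\theta^2\kappa\to12/(n^2-1)$ as $\theta\to0$. For small $\theta$ we thus have
$(n-1)\theta^2\le12/(n\kappa)<1$. Finally,
$(\cos\theta)^{2(n-1)}\ge1-(n-1)\theta^2$ by Bernoulli's inequality.
\end{proof}

\section{The Upper Bounds in Table \ref{tab:epochs}}\label{app:upper}

These bounds are known \cite{LL,Nes,SY,XXS}. We recall them so that the
comparison with R-CD and GD is self-contained. Note that
$\|Ay\|^2\ge\lambda_{\min}\|y\|_A^2$ and $\kappa\le n\kcd$.

\textbf{R-CD}. By \eqref{eq:step}, a uniformly random update decreases
$\|y\|_A^2$ by $\|Ay\|^2/n$ in expectation. So $k$ epochs of $n$ updates
multiply the expected objective error by at most
$(1-\lambda_{\min}/n)^{nk}\le\exp(-k/\kcd)$.

\textbf{GD}. A step maps $y$ to $(I-A/\lambda_{\max})y$. So $k$ steps multiply
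the objective error by at most $(1-1/\kappa)^{2k}$.

\textbf{sGS-CD and GBS-CD}. A forward pass subtracts from $y$ the vector $d$
with $\Gamma d=Ay$. Since
$\|\Gamma\|_F^2\le\operatorname{tr}A^2\le n\lambda_{\max}$, it decreases
$\|y\|_A^2$ by
\[
\|d\|^2\ge\frac{\|Ay\|^2}{n\lambda_{\max}}\ge\frac{\|y\|_A^2}{n\kappa}.
\]
The same holds for a backward pass, with $\Gamma^T$ in place of $\Gamma$. In
$k$ epochs sGS-CD completes $2k$ passes. By the proof of Proposition
\ref{prop:gbs}, GBS-CD completes $2k-1$.

\end{document}
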